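# WELL-CONDITIONED SYSTEMS OF GENERAL VARIATIONAL INCLUSIONS ARE INTRACTABLE FOR DETERMINISTIC FINITE-PRECISION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a system of general variational inclusions (SGVI) $0\in F(x)+M(g(x))$ in $\mathbb R^n$. Here $M$ is maximal monotone, $F$ is strongly monotone and Lipschitz continuous with respect to $g$, and $g$ is a $K$-bi-Lipschitz mapping which can be evaluated but whose inverse is not supplied. The solution is unique and depends Lipschitz continuously on the right-hand side.

We prove that, for $K$ above an absolute constant, every deterministic algorithm working at precision $\delta\le10^{-3}$ needs more than $\frac1{30}\exp(n\delta^{\gamma}/K)$ evaluations to reduce the residual from $1$ to $1/200$. Here $\gamma=K^{-c_0}$ and $c_0>0$ is absolute. The bound holds already for the equation $g(x)=0$ with $g$ volume preserving. It is exponential in $n$ for fixed $K$ and $\delta$. For $K=\sqrt n$ it remains exponential in $\sqrt n$ at precision $\exp(-n^{c_0/2})$.

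In contrast, for volume preserving $g$, a randomized perturbed iterative algorithm solves SGVI with polynomially many evaluations at inverse polynomial precision.

**Keywords:** System of general variational inclusions; bi-Lipschitz mapping; perturbed iterative algorithm; stability; oracle complexity; online Lipschitz selection.

**AMS Subject Classifications:** 49J40, 47J25, 65H10, 65Y20, 68Q17

## 1. Introduction

Since the work of Stampacchia [26] and Fichera [11], the study of a variational inequality has usually had three parts: existence of a solution, its dependence on the data, and an algorithm for finding it. Under strong monotonicity a single contraction argument gives all three. It also shows that the algorithm tolerates computational errors, in the spirit of Harder and Hicks [12]. For recent versions of this argument in non-Euclidean norms, see [9].

Noor [23] introduced general variational inequalities, in which the constraint acts on an image $g(x)$ of the unknown. Adly [2] treated the corresponding inclusions, and Khan [18] considered systems of them, with monotonicity measured with respect to $g$. The substitution $z=g(x)$ then leads to a contraction. However, the perturbed algorithm in [18] needs a preimage under $g$ at each step. The usual way to avoid this, followed in the parametric part of [18], is to assume that $g$ is itself strongly monotone. This raises a basic question. If the problem is well conditioned, but the mappings can only be evaluated forwards, is there an efficient algorithm which tolerates small errors?

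Exponential lower bounds for Lipschitz equations and fixed point problems are due to Sikorski [25], Hirsch, Papadimitriou and Vavasis [14] and Rubinstein [24]. They assume no Lipschitz bound on an inverse mapping. Lower bounds for contractions and strongly monotone mappings do concern well-conditioned problems, but those problems can be solved at a cost polynomial in the condition number. The difficulty with bi-Lipschitz mappings of $\mathbb R^n$ into itself is that they are open and onto. From every point a curve of bounded length leads to the solution with decreasing residual, and there is no spare dimension in which to hide it. To our knowledge, no lower bound superpolynomial in the dimension and the condition number was known for this class.

Motivated by this question, we show that the answer is negative for deterministic algorithms. Theorem 5, our main result, gives the lower bound
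$$\tfrac1{30}\exp(n\delta^{\gamma}/K),\qquad \gamma=K^{-c_0},\quad K\ge K_0,\quad 0<\delta\le10^{-3},$$
for volume preserving $K$-bi-Lipschitz equations. It applies when the values have errors of size $\delta$, and also when exact values are taken on the lattice $\delta\mathbb Z^n$. The algorithm may have unlimited memory and computing power, and may be given exact Jacobians.

Further, we give a randomized algorithm whose cost is polynomial when $g$ preserves volume. Consequently, at any inverse polynomial precision $n^{-A}$ with $A\ge6$, and for a suitable constant $K$, the deterministic cost is at least $\exp(n^{1-\varepsilon})$ while the randomized cost is $O(n^3\log^2n)$. Gaps of this kind are known for the computation of volume [5,10]; see also [16] for nonsmooth optimization. Our algorithm uses standard annealing techniques [17]. Sampling from measure preserving bi-Lipschitz images of convex sets was studied in [1].

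The lower bound starts from the hidden path construction of [14,24], which has an infinite-dimensional relative in [21]. It ends with Klee's trick for extending homeomorphisms [20]; compare [22]. The new steps lie in between: an online selection lemma, an online rounding lemma, and a multiscale embedding whose distortion does not accumulate over the scales. The embedding must resist adaptively chosen inputs, which linear dimension reduction cannot do [13].

We prove no lower bound for randomized algorithms, nor for exact evaluations at arbitrary real points.

## 2. System of General Variational Inclusions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $P_U$ for the orthogonal projection onto $U$. The letters $c,C$ denote positive absolute constants which may change from line to line.

**Definition 1.** A mapping $g$ is *$K$-bi-Lipschitz* if
$$K^{-1}\|x-x'\|\le\|g(x)-g(x')\|\le K\|x-x'\|.$$
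A bi-Lipschitz mapping $g:\mathbb R^n\to\mathbb R^n$ has *volume ratio at most $\chi$* if $\operatorname{ess\,sup}|\det Dg|\le\chi\operatorname{ess\,inf}|\det Dg|$. We always take $1\le\chi\le K^{2n}$. For volume preserving mappings, $\chi=1$.

**Definition 2.** An algorithm chooses evaluation points one at a time, as functions of the earlier answers, and then returns a point. It works at *precision $\delta$* in either of the following models:

- **(P1)** the points are arbitrary, and each answer is within $\delta$ of the true value;
- **(P2)** the points lie in $\delta\mathbb Z^n$, and the answers are exact.

For randomized algorithms, the errors in (P1) may depend on the past but not on future random choices.

We need the following known results.

**Lemma 1** [19]. A Lipschitz mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

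**Lemma 2.** Let $\Gamma$ denote a matrix with independent standard normal entries.

(a) [3] If $u\in\mathbb R^m$ is a unit vector and $v$ is uniform on the unit sphere, then $\Pr(|\langle u,v\rangle|>t)\le2e^{-mt^2/2}$.

(b) [7] Let $n\ge2$ and $0\ne w\in\mathbb R^n$. If $U$ is a uniformly random subspace of dimension $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, then $\Pr(\|P_Uw\|\le\|w\|/4)\le e^{-n/8}$.

(c) [8] If $\Gamma$ has at most $k$ rows and at most $k$ columns, then $\Pr(\|\Gamma\|>3\sqrt k)\le e^{-k/2}$.

(d) [4] There is $c>0$ with the following property. Let $\Gamma$ be $q\times k$, let $1\le s\le k/2$ and let $s\log(k/s)\le cq$. With probability at least $1-2e^{-cq}$, every $v$ with at most $s$ nonzero coordinates satisfies $\|\Gamma v\|\ge\sqrt q\,\|v\|/2$.

**Lemma 3** [6,15]. Let a probability measure on $\mathbb R^n$ have density $w(y)e^{-\beta\|y\|_1}$, where $\operatorname{ess\,sup}w\le\chi\operatorname{ess\,inf}w$. Then $\operatorname{Var}f\le4\chi\beta^{-2}\,\mathbb E\|\nabla f\|^2$ for every bounded Lipschitz function $f$.

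Let $\mathbb R^n=\mathbb R^{n_1}\times\mathbb R^{n_2}$. For $i=1,2$, let $F_i:\mathbb R^n\to\mathbb R^{n_i}$ and $g_i:\mathbb R^{n_i}\to\mathbb R^{n_i}$, and let $M_i$ be maximal monotone on $\mathbb R^{n_i}$. We consider the following SGVI: find $x=(x_1,x_2)$ such that
$$0\in F_1(x_1,x_2)+M_1(g_1(x_1)),\qquad 0\in F_2(x_1,x_2)+M_2(g_2(x_2)).\tag{1}$$
Put $F=(F_1,F_2)$, $g=g_1\times g_2$, $M=M_1\times M_2$ and $J^M_\alpha=(I+\alpha M)^{-1}$. We assume that $g$ is $K$-bi-Lipschitz and that, for some $\alpha\in(0,1]$,
$$\begin{aligned}\langle F(x)-F(x'),g(x)-g(x')\rangle&\ge\alpha\|g(x)-g(x')\|^2,\\ \|F(x)-F(x')\|&\le\|g(x)-g(x')\|.\end{aligned}\tag{2}$$
The second constant has been normalized to $1$ by scaling $F$ and $M$.

If $n_2=0$, $F=g$ and $M=0$, then (2) holds with $\alpha=1$, and SGVI (1) reduces to
$$g(x)=0.\tag{3}$$

### 2.1. Existence of Solution of SGVI

The next statement is essentially known [2,18].

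**Theorem 1.** For each $w\in\mathbb R^n$, the inclusion $w\in F(x)+M(g(x))$ has a unique solution, which is $(K/\alpha)$-Lipschitz in $w$.

**Proof.** The range of $g$ is closed, and it is open by invariance of domain. Hence $g$ is bijective. By (2) and nonexpansivity of $J^M_\alpha$, the mapping
$$Q_w(z)=J^M_\alpha\big[z-\alpha F(g^{-1}(z))+\alpha w\big]$$
is a contraction with constant $\sqrt{1-\alpha^2}\le1-\alpha^2/2$. A point $x$ is a solution exactly when $g(x)$ is its fixed point. For solutions $x,x'$ corresponding to $w,w'$, monotonicity gives $\alpha\|g(x)-g(x')\|\le\|w-w'\|$. ∎

### 2.2. Convergence and Stability of a Randomized Perturbed Iterative Algorithm

We first compute approximate preimages under $g$. The letter $\xi$ denotes a standard normal vector, drawn afresh at each use.

**Algorithm 1.** Let $0<\varepsilon\le1/2$, and let $z$ satisfy $\|g(0)-z\|\le4$. Put
$$\phi(x)=\|g(x)-z\|_1,\qquad b=8(n+3+\log\chi),\qquad \tau=\lceil C\chi K^4n^3\log(2Kn)\rceil,$$
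with $C$ sufficiently large. Start with $x=0$ and $r=4\sqrt n$. While $r>\varepsilon$, repeat the following pass, using computed values of $\phi$.

(i) Set $\beta=b/r$, $s=1/(\beta Kn)$ and $X=x+s\xi$.

(ii) Repeat $\tau$ times: draw $X'=X+s\xi$, and replace $X$ by $X'$ with probability $\frac12\min\{1,e^{\beta(\phi(X)-\phi(X'))}\}$.

(iii) If $\phi(X)\le3r/8$, replace $(x,r)$ by $(X,r/2)$.

**Theorem 2.** Let $g$ be $K$-bi-Lipschitz with volume ratio at most $\chi$. In model (P1) with $\delta\le c\varepsilon/(\chi K^5n^5)$, Algorithm 1 stops almost surely and returns $x$ with $\|g(x)-z\|\le\varepsilon$. The expected number of evaluations is at most $C\chi K^4n^3\log(2Kn)\log(2n/\varepsilon)$.

**Proof.** The error in $\phi$ is at most $\sqrt n\,\delta\le r/8$. So step (iii) preserves the inequality $\phi(x)\le r$, and it accepts whenever the true value $\phi(X)$ is at most $r/4$. It suffices to show that each pass accepts with conditional probability at least $1/2$.

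Suppose first that the values are exact. The chain in (ii) is reversible for the probability measure $\Pi$ with density proportional to $e^{-\beta\phi}$. The image of $\Pi$ under $g-z$ has the form in Lemma 3. Hence
$$\operatorname{Var}_\Pi f\le4\chi K^2\beta^{-2}\int\|\nabla f\|^2\,d\Pi\tag{4}$$
for bounded Lipschitz $f$. Also, the exponential Markov inequality gives
$$\Pi(\phi>r/4)\le\chi2^ne^{-\beta r/8}\le e^{-3}.\tag{5}$$

For bounded measurable $f$, put
$$\bar f(x)=\mathbb Ef(x+s\xi),\qquad W(x)=\mathbb E\big[(f(x+s\xi)-f(x))^2e^{-\|\xi\|/\sqrt n}\big].$$
Since $\phi$ is $K\sqrt n$-Lipschitz, the Dirichlet form of the chain satisfies $\mathcal E(f)\ge\frac14\int W\,d\Pi$. We have
$$\nabla\bar f(x)=s^{-1}\mathbb E[(f(x+s\xi)-f(x))\xi],$$
and $\mathbb Ee^{2\|\xi\|/\sqrt n}\le e^4$ by Gaussian concentration. The Cauchy–Schwarz inequality, applied to each directional derivative, therefore gives
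$$|f-\bar f|^2\le13W,\qquad s^2\|\nabla\bar f\|^2\le13W.$$
Applying (4) to $\bar f$, we obtain
$$\operatorname{Var}_\Pi f\le26(1+4\chi K^4n^2)\int W\,d\Pi\le520\chi K^4n^2\,\mathcal E(f).$$
Thus the spectral gap is at least $(520\chi K^4n^2)^{-1}$. The chain is lazy, so its spectrum is nonnegative.

Since $\int e^{-\beta\phi}\le(2K/\beta)^n$ and $\phi(x)\le r$, the density of the initial law with respect to $\Pi$ has squared $L^2(\Pi)$ norm at most $(K^2n)^ne^{b+2}$. As $b\le Cn\log(2K)$, the law after $\tau$ steps is within $1/8$ of $\Pi$ in total variation.

Finally, the errors change each acceptance probability by at most $2\beta\sqrt n\,\delta$. Run the exact and perturbed chains with the same random choices. They separate with probability at most $2\tau b\sqrt n\,\delta/\varepsilon\le1/8$. By (5), the pass accepts with probability at least $3/4-e^{-3}>1/2$. ∎

**Algorithm 2.** Let $z_0$ be the computed value of $g(0)$. Given $z_k$, use Algorithm 1 to find $x_k$ with $\|g(x_k)-z_k\|\le\alpha\varepsilon/16$. Then set $z_{k+1}=J^M_\alpha[z_k-\alpha F_k]$, where $F_k$ is the computed value of $F(x_k)$.

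**Theorem 3 (Convergence and stability).** Let $x^*$ solve SGVI (1), with $\|g(0)-g(x^*)\|\le1$, and let $g$ have volume ratio at most $\chi$. Let $0<\varepsilon\le1/2$. Suppose that $F$ and $g$ are evaluated with errors at most $c\alpha\varepsilon/(\chi K^5n^5)$. Then
$$\|g(x_k)-g(x^*)\|\le\varepsilon\quad\text{for }k=\lceil2\alpha^{-2}\log(4/\varepsilon)\rceil.$$
The expected number of evaluations is at most $C\alpha^{-2}\chi K^4n^3\log^3\big(2Kn/(\alpha\varepsilon)\big)$.

**Proof.** Put $z^*=g(x^*)$. By (2), $\|z_{k+1}-Q_0(z_k)\|\le\alpha^2\varepsilon/8$. Induction gives
$$\|z_k-z^*\|\le2(1-\alpha^2/2)^k+\varepsilon/4.$$
In particular $\|z_k-g(0)\|\le4$, so Theorem 2 applies at every step. Both assertions follow. ∎

## 3. Online Lipschitz Mappings

Throughout this section, $T$ and $m$ are positive integers with
$$8T<e^{m/20000},\tag{6}$$
and $B$ is the closed unit ball of $\mathbb R^m$.

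**Definition 3.** An *online mapping* assigns to every sequence of inputs $x_1,\dots,x_T$ a sequence of outputs $f_1,\dots,f_T$, where $f_t$ depends only on $x_1,\dots,x_t$. It is *$L$-Lipschitz* if always $\|f_t-f_{t'}\|\le L\|x_t-x_{t'}\|$.

Once a sequence is fixed, we write $f(x_t)$ for $f_t$. Assertions about an online mapping refer to all inputs of every sequence. Online mappings can be added and composed, with the usual bounds on Lipschitz constants.

We shall use two kinds of matrices.

**Lemma 4.** There is $c_1\in(0,1)$ such that the following hold.

(a) Let $0<\mu\le1/2$ and $1\le d\le c_1\mu^2k$. There is a $k\times d$ matrix $A$ with $\|A\|\le1$ such that, for every $z$,
$$|(Az)_i|\ge\frac{\mu\|z\|}{48\sqrt k}\quad\text{for all but at most }\mu k\text{ indices }i.$$

(b) Let $N\ge2$ and $q<k\le(N+1)q$. There is a $q\times k$ matrix $P$ with $\|P\|\le1$ such that $\|Pv\|\ge\|v\|/(9\sqrt N)$ whenever $v$ has at most $c_1k/N^2$ nonzero coordinates.

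**Proof.** (a) Let $\Gamma$ be a $k\times d$ Gaussian matrix, and let $z$ be a unit vector. Each coordinate of $\Gamma z$ has modulus below $\mu/8$ with probability at most $\mu/8$. By Chernoff's bound, the probability that $\mu k/2$ or more coordinates do so is at most $e^{-\mu k/4}$.

Take a $(\mu^{3/2}/70)$-net of the unit sphere with at most $(210\mu^{-3/2})^d$ points. For small $c_1$, this number is at most $e^{\mu k/8}$, and $\mu k$ is large. By Lemma 2(c), some $\Gamma$ with $\|\Gamma\|\le3\sqrt k$ avoids the above event at every net point. Passing from a unit vector to a nearest net point changes at most $\mu k/2$ coordinates by more than $\mu/16$. Take $A=\Gamma/(3\sqrt k)$.

(b) Put $s=\lfloor c_1k/N^2\rfloor$. We may assume $s\ge1$. For small $c_1$, the number $q$ is then large and Lemma 2(d) applies. Take $P=\Gamma/(3\sqrt k)$, where $\Gamma$ satisfies the bounds in Lemma 2(c) and (d). ∎

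### 3.1. Auxiliary Mapping and Online Selection

The first lemma is a version of the construction in [14,24]. We prove it in the form that we need.

**Lemma 5.** There is a $C$-Lipschitz online mapping $\Phi:\mathbb R^m\to B$ with $\|\Phi(z)-z\|\ge1/100$.

**Proof.** Fix a unit vector $v_0$. On receiving the input $z_t$, choose unit vectors $v_{3t-2},v_{3t-1},v_{3t}$ in turn. Each new vector $v$ is to satisfy $|\langle v,u\rangle|\le\|u\|/100$ for every earlier $u=v_j$ and every $u\in\{z_1,\dots,z_t\}$. This is possible by Lemma 2(a) and (6).

We define $\Phi$ using all of $v_0,\dots,v_{3T}$, and check afterwards that it is online. Let $\sigma$ be the polygonal curve with $\sigma(j)=v_j$, extended as a constant on each side of $[0,3T]$. Let $d(z)$ be the distance from $z$ to this curve.

If $z$ is within $0.06$ of the edge $[v_i,v_{i+1}]$, then
$$\langle z,v_i+v_{i+1}\rangle\ge0.87,\qquad \langle z,v_j\rangle\le0.07\quad(j\ne i,i+1).\tag{7}$$
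For such $z$, put
$$a_j(z)=\max\{\langle z,v_j\rangle-\tfrac14,\,0\},\qquad s(z)=\frac{\sum_j j\,a_j(z)}{\sum_j a_j(z)}.$$
By (7), only $a_i$ and $a_{i+1}$ can be nonzero, and their sum is at least $0.37$. So $s(z)\in[i,i+1]$, and $s$ is $C$-Lipschitz on the $0.06$-neighborhood of each edge.

Let $h(d)$ equal $2$ for $d\le0.01$ and $-2$ for $d\ge0.02$. Let $\omega(d)$ equal $1$ for $d\le0.02$ and $0$ for $d\ge0.03$. Both are affine in between. Define
$$\Phi(z)=v_0+\omega(d(z))\big[\sigma\big(s(z)+h(d(z))\big)-v_0\big],$$
with $\Phi(z)=v_0$ when $d(z)\ge0.03$. Its values lie in $B$.

*The mapping is Lipschitz.* For two points more than $0.03$ apart, use boundedness. If $\omega$ vanishes at one of them, use the Lipschitz continuity of $\omega\circ d$. In the remaining case both points are within $0.06$ of one edge, where $s$ is Lipschitz.

*The mapping is online.* By (7) and the choice of the vertices, $z_t$ is not within $0.06$ of any edge with $i\ge3t-2$. Hence $\Phi(z_t)$ is determined by $z_t$ and $v_0,\dots,v_{3t}$.

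*The displacement is at least $0.01$.* Let $z=z_t$. If $d(z)\ge0.01$ and $\Phi(z)$ lies on the curve, the claim is clear. Otherwise, let $[v_i,v_{i+1}]$ be a nearest edge. Either $d(z)<0.01$, or $0.02<d(z)<0.03$ and $i\ge1$. In the first case $\Phi(z)\in[v_{i+2},v_{i+3}]$. In the second, $\Phi(z)$ is a convex combination of $v_0,\dots,v_{i-1}$. In both cases (7) gives
$$\langle z-\Phi(z),v_i+v_{i+1}\rangle\ge0.85,$$
so $\|z-\Phi(z)\|>0.4$. ∎

Lemma 5 avoids one moving point. We next avoid many unlabelled points, at a cost polynomial in their number.

Put $\rho=1/2000$. Call $z,z'\in B^J=B\times\dots\times B$ *apart* if $\|z_l-z'_l\|>\rho$ for some $l$. Let $X$ be a Euclidean space and $Z\subset X\times B^J$. Denote by $p_Z(x)$ the largest number of pairwise apart points in
$$Z(x)=\{z:\ (x',z)\in Z\text{ for some }x'\text{ with }\|x'-x\|\le1\}.$$

**Lemma 6 (Selection).** For every $Z\subset X\times B^J$ there is a $C^J$-Lipschitz online mapping $u:X\to B^J$ such that $(x,u(x))\notin Z$ whenever $p_Z(x)<2^J$.

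**Proof.** We use induction on $J$. For $J=0$, the set $B^0$ is a point, and $p_Z(x)<1$ means that $Z(x)$ is empty. Let $J\ge1$, and put
$$Z'=\big\{\big((2x,z_1/\rho),(z_2,\dots,z_J)\big):(x,z)\in Z\big\}\subset(X\times\mathbb R^m)\times B^{J-1}.$$
Call $(x,w)\in X\times B$ *heavy* if
$$p_Z(x)<2^J\quad\text{and}\quad p_{Z'}(2x,w/\rho)\ge2^{J-1}.$$

Let $(x,w)$ and $(x',w')$ be heavy, with $\|x-x'\|\le1/2$. Each pair supplies $2^{J-1}$ pairwise apart points of $Z(x)$. Their first components lie within $\rho$ of $w$ and of $w'$, respectively. If $\|w-w'\|>3\rho$, all these $2^J$ points are pairwise apart, contrary to $p_Z(x)<2^J$. Hence $\|w-w'\|\le3\rho$.

Since $B$ has diameter $2$, any two heavy pairs therefore satisfy
$$\|w-w'\|\le3\rho+4\|x-x'\|.$$
Choose a maximal $\rho$-separated set of points $x$ which occur in heavy pairs, and choose one corresponding $w$ for each. This assignment is $7$-Lipschitz. By Lemma 1 it extends to a $7$-Lipschitz mapping $D:X\to\mathbb R^m$. If there are no heavy pairs, take $D=0$. Every heavy pair satisfies
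$$\|D(x)-w\|\le7\rho+3\rho<1/100.$$

Set $u_1(x)=\Phi(D(x))$. By Lemma 5, the pair $(x,u_1(x))$ is never heavy. Thus $p_Z(x)<2^J$ implies $p_{Z'}(2x,u_1(x)/\rho)<2^{J-1}$.

Let $u'$ be the online mapping given by the induction hypothesis for $Z'$, and put
$$u(x)=\big(u_1(x),\,u'(2x,u_1(x)/\rho)\big).$$
Then $(x,u(x))\notin Z$ whenever $p_Z(x)<2^J$. The Lipschitz constants satisfy $L_0=0$ and $L_J\le C(1+L_{J-1})$, which gives the stated bound. ∎

### 3.2. Online Rounding and Multiscale Embedding

**Lemma 7 (Rounding).** There is an absolute constant $C$ with the following property. Let $0<\lambda\le1/2$ and $k\ge\lambda^{-C}m$. Then there is a $\lambda^{-C}$-Lipschitz online mapping $R:\mathbb R^k\to\mathbb R^k$ such that $\|R(x)-x\|\le\sqrt k$ and $R(x)$ has at most $\lambda k$ noninteger coordinates.

**Proof.** Choose $J$ with $2\le2^J\lambda<4$, and put $\mu=\lambda^2/16$. Take $A$ from Lemma 4(a) with $d=Jm$, and define
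$$\theta(z)=\tfrac14\sqrt{\mu k/J}\;Az\quad(z\in B^J),\qquad \eta=\frac{\mu^{3/2}\rho}{960\sqrt J}.$$

Let $z,z'$ be apart. Then $\rho<\|z-z'\|\le2\sqrt J$. The vector $\theta(z)-\theta(z')$ has norm at most $\frac12\sqrt{\mu k}$, so at most $\mu k$ of its coordinates exceed $1/2$ in modulus. By Lemma 4(a), at most $\mu k$ have modulus below $5\eta$. Therefore
$$\operatorname{dist}\big(\theta_i(z)-\theta_i(z'),\mathbb Z\big)\ge5\eta\quad\text{for all but at most }2\mu k\text{ indices}.\tag{8}$$

Put
$$S_t(x,z)=\{i:\operatorname{dist}(x_i+\theta_i(z),\mathbb Z+\tfrac12)<t\},\qquad r=\tfrac12\eta\sqrt{\lambda k},$$
$$Z=\{(x/r,z):|S_\eta(x,z)|>\lambda k\}.$$
We claim that $p_Z<2^J$ everywhere. The argument is the counting used in the Johnson bound for codes.

Two vectors at distance at most $r$ differ by more than $\eta$ in at most $\lambda k/4$ coordinates. So every $z\in Z(x/r)$ satisfies $|S_{2\eta}(x,z)|>3\lambda k/4$. By (8), the sets $S_{2\eta}(x,z)$ belonging to two apart points share at most $2\mu k$ indices. If $Z(x/r)$ contained $2^J$ pairwise apart points, the union of their sets would have at least
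$$\Big(\tfrac34\,2^J\lambda-\tfrac1{16}(2^J\lambda)^2\Big)k\ge\tfrac54k$$
elements. This is impossible, and the claim follows.

Lemma 6 now gives an online mapping $u$ with $|S_\eta(x,u(x/r))|\le\lambda k$ for all inputs. Let $\psi:\mathbb R\to\mathbb R$ equal $l$ on $[l-\frac12+\eta,\,l+\frac12-\eta]$ for each integer $l$, and be affine on the remaining intervals. Define
$$R(x)_i=\psi\big(x_i+\theta_i(u(x/r))\big).$$
At most $\lambda k$ coordinates are not integers. Since $|\psi(t)-t|\le1/2$ and $\|\theta(z)\|\le\sqrt k/4$, the displacement is at most $\sqrt k$. The Lipschitz constant is at most
$$\frac1{2\eta}\Big(1+\frac{C^J\sqrt k}{r}\Big),$$
which is bounded by a fixed power of $1/\lambda$. ∎

We now round successive blocks of coordinates at finer and finer scales. The rounding error of each block is stored in the room created by rounding the next one. Only the last error is lost.

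**Theorem 4.** There is an absolute constant $C_1\ge1$ with the following property. Let $N\ge2$ and $\ell\ge1$ be integers, and let
$$n\ge N^{C_1}e^{2\ell/N}m.\tag{9}$$
Then there is an online mapping $G:\mathbb R^n\to\mathbb R^n$, defined for sequences starting at the origin, such that
$$\|G(0)\|\le1,\qquad\|G(x)\|\ge1/100,\tag{10}$$
$$\|G(x)-G(x')\|\le N^{C_1}\|x-x'\|,\tag{11}$$
$$\|x-x'\|\le N^{C_1}\|G(x)-G(x')\|+2e^{-\ell}.\tag{12}$$

**Proof.** Put $\lambda=c_1/(3N^2)$ and $\Lambda=12/\sqrt\lambda$. Choose an integer $k_0$ with $N\le k_0\le N^Cm$, large enough for Lemma 7. For $1\le j\le\ell$, set
$$q_j=\lceil k_{j-1}/N\rceil,\qquad k_j=k_{j-1}+q_j.$$
Then $k_j\le(1+2/N)k_{j-1}$, so $\sum_{j=0}^{\ell}k_j\le Nk_0e^{2\ell/N}$. By (9), with $C_1$ large, we can write
$$x=(x^0,\dots,x^\ell,x^{\rm rest}),\qquad x^j\in\mathbb R^{k_j}.$$

Let $P_j$ be the $q_j\times k_j$ matrix of Lemma 4(b). Its kernel has dimension at least $k_{j-1}$. Choose a linear isometry $E_j:\mathbb R^{k_{j-1}}\to\ker P_j$.

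Let $R_j$ be the mapping of Lemma 7 on $\mathbb R^{k_j}$. Let $\Phi$ be the mapping of Lemma 5 on $\mathbb R^{k_0}$, which is available because $k_0\ge m$. With $h_j=e^{-j}/\sqrt{k_j}$, define
$$v^0=x^0-\Phi(x^0),\qquad v^j=h_jR_j(x^j/h_j)\quad(j\ge1),\qquad t^j=x^j-v^j.$$
Thus $\|t^j\|\le e^{-j}$ for all $j\ge0$. Put
$$y^0=v^0,\qquad y^j=\Lambda v^j+E_jt^{j-1}\quad(1\le j\le\ell),$$
$$G(x)=\big(y^0(x),\ y^1(x)-y^1(0),\ \dots,\ y^\ell(x)-y^\ell(0),\ x^{\rm rest}\big).$$
Lemma 5 gives (10).

Write $\Delta$ for the difference of a quantity at two inputs. The block $y^j$ depends only on $x^{j-1}$ and $x^j$, and
$$\|\Delta y^0\|\le C\|\Delta x^0\|,\qquad\|\Delta y^j\|\le N^C\big(\|\Delta x^{j-1}\|+\|\Delta x^j\|\big).$$
Summing squares gives (11), with a constant independent of $\ell$.

For (12), we first show that
$$\Lambda\|\Delta v^j\|\le9\sqrt N\,\|\Delta y^j\|\qquad(1\le j\le\ell).\tag{13}$$

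Suppose that $\|\Delta v^j\|\ge\sqrt\lambda\,e^{-j}$. Then $\Lambda\|\Delta v^j\|\ge12e^{-j}\ge2\|\Delta t^{j-1}\|$. Hence $\|\Delta y^j\|\ge\Lambda\|\Delta v^j\|/2$, and (13) holds.

Otherwise $\|\Delta v^j/h_j\|^2<\lambda k_j$. The vector $\Delta v^j/h_j$ then has fewer than $\lambda k_j$ nonzero integer coordinates. By Lemma 7 it has at most $2\lambda k_j$ noninteger coordinates. So it has at most $3\lambda k_j=c_1k_j/N^2$ nonzero coordinates. Since $P_jE_j=0$, Lemma 4(b) gives
$$\|\Delta y^j\|\ge\|P_j\Delta y^j\|=\Lambda\|P_j\Delta v^j\|\ge\frac{\Lambda\|\Delta v^j\|}{9\sqrt N}.$$
This proves (13).

It follows that $\|\Delta t^{j-1}\|\le10\sqrt N\,\|\Delta y^j\|$. As $x^j=v^j+t^j$, we obtain
$$\|\Delta x^j\|\le10\sqrt N\big(\|\Delta y^j\|+\|\Delta y^{j+1}\|\big)\quad(0\le j<\ell),$$
$$\|\Delta x^\ell\|\le10\sqrt N\,\|\Delta y^\ell\|+2e^{-\ell}.$$
Taking the Euclidean norm over the blocks gives (12). ∎

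## 4. Lower Bounds for Deterministic Algorithms

### 4.1. Extension to a Volume Preserving Mapping

The following lemma combines Klee's trick [20] with a random projection.

**Lemma 8.** Let $n\ge2$, and let $X\subset Y\subset\mathbb R^n$ be finite sets with $|X|^2<e^{n/8}$. Let $G:X\to\mathbb R^n$ be $L$-bi-Lipschitz, $L\ge1$. Then $G$ extends to a volume preserving $(17L)^2$-bi-Lipschitz mapping $g:\mathbb R^n\to\mathbb R^n$ which is a translation near each point of $Y$.

**Proof.** By Lemma 2(b), there is an orthogonal decomposition $\mathbb R^n=U\oplus V$ such that, for all $x,x'\in X$,
$$\|P_U(x-x')\|\ge\tfrac14\|x-x'\|,\qquad\|P_V(G(x)-G(x'))\|\ge\tfrac14\|G(x)-G(x')\|.$$
Hence the formulas
$$a(P_Ux)=P_V(G(x)-x),\qquad b(P_VG(x))=P_U(G(x)-x)\qquad(x\in X)$$
define $8L$-Lipschitz mappings. Extend them by Lemma 1 to $a:U\to V$ and $b:V\to U$. Put
$$S_1(x)=x+a(P_Ux),\qquad S_2(x)=x+b(P_Vx),\qquad g=S_2\circ S_1.$$
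For $x\in X$ we have $S_1(x)=P_Ux+P_VG(x)$, and therefore $g(x)=G(x)$.

Now restrict $a$ to $P_UY$ and $b$ to $P_VS_1(Y)$. Extend them as constants to sufficiently small balls around these finitely many points, which at most doubles their Lipschitz constants. Apply Lemma 1 again. The new mapping $g$ has the same values on $Y$ and is a translation near each point of $Y$.

Each shear $S_i$ preserves volume by Fubini's theorem. Both it and its inverse are $(1+16L)$-Lipschitz. ∎

### 4.2. Lower Bound and Consequences for SGVI

**Theorem 5.** There are absolute constants $K_0$ and $c_0>0$ with the following property. Let $K\ge K_0$, $\gamma=K^{-c_0}$ and $0<\delta\le10^{-3}$. Consider a deterministic algorithm which works at precision $\delta$, in model (P1) or (P2), and makes at most $T_0$ evaluations, where
$$1\le T_0\le\frac1{30}\exp\Big(\frac{n\delta^\gamma}{K}\Big).$$
Then there are a volume preserving $K$-bi-Lipschitz mapping $g:\mathbb R^n\to\mathbb R^n$ with $\|g(0)\|\le1$, and admissible answers, for which the returned point $\hat x$ satisfies
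$$\|g(\hat x)\|>1/200.$$
This remains true if each answer also includes the exact Jacobian of $g$.

**Proof.** Put $c_0=1/(8C_1)$ and $H=n\delta^\gamma/K$. The hypothesis gives $H>1$. Set
$$T=T_0+2,\quad m=\lceil20000H\rceil,\quad N=\lfloor K^{1/(4C_1)}\rfloor,\quad\ell=\lceil\log(8K/\delta)\rceil.$$
Since $8T\le24T_0<e^H$, condition (6) holds.

For $K_0$ large we have $N\ge2$, $2/N\le\gamma$ and $(8eK)^{2/N}\le2$. Hence $e^{2\ell/N}\le2\delta^{-\gamma}$, and
$$N^{C_1}e^{2\ell/N}m\le K^{1/4}\cdot2\delta^{-\gamma}\cdot20001H\le n.$$
So Theorem 4 applies.

Give its online mapping $G$ the origin as first input. Run the algorithm, answering each query $x$ by $G(x)$, together with the identity matrix if a Jacobian is requested. Give $G$ the returned point $\hat x$ as last input. Let $Y$ be the set of all inputs.

Choose a maximal $4e^{-\ell}$-separated subset $X\subset Y$ containing the origin. In model (P2), choose it to contain all the queries, which is possible because $4e^{-\ell}\le\delta$. By (11) and (12), $G$ is $2N^{C_1}$-bi-Lipschitz on $X$. Also $|X|^2<e^{2H}\le e^{n/8}$.

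Lemma 8 gives a volume preserving mapping $g$ with $g=G$ on $X$ and $Dg=I$ on $Y$. Its bi-Lipschitz constant is at most
$$(34N^{C_1})^2\le1156\sqrt K\le K.$$
Every $x\in Y$ is within $4e^{-\ell}$ of $X$. Therefore
$$\|g(x)-G(x)\|\le(K+N^{C_1})\,4e^{-\ell}\le8Ke^{-\ell}\le\delta.$$
Thus all the answers are admissible for $g$, and in model (P2) they are exact. Since the algorithm is deterministic, it returns $\hat x$ when run on $g$ with these answers.

By (10), $\|g(0)\|\le1$ and $\|g(\hat x)\|\ge1/100-\delta>1/200$. ∎

**Corollary 1.** Consider the special case (3) of SGVI, with $g$ volume preserving and $K$-bi-Lipschitz and $\|g(0)\|\le1$. The task is to find $x$ with $\|g(x)\|\le1/200$.

(a) For fixed $K\ge K_0$ and fixed $0<\delta\le10^{-3}$, the deterministic complexity in model (P1) is $e^{\Theta(n)}$.

(b) Let $A\ge6$ and $0<\varepsilon<1$. There is a constant $K=K(A,\varepsilon)$ such that the following holds for large $n$, at precision $n^{-A}$, in both models. Deterministic algorithms need at least $\exp(n^{1-\varepsilon})$ evaluations, while a randomized algorithm needs only $O(n^3\log^2n)$ in expectation.

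(c) For $K=\sqrt n$, precision $\exp(-n^{c_0/2})$ and large $n$, deterministic algorithms need at least $\exp(\sqrt n/3)$ evaluations in both models.

**Proof.** (a) The lower bound is Theorem 5. For the upper bound, note that the solution lies in the ball of radius $K$. Evaluate $g$ on a $(1000K)^{-1}$-net of this ball with at most $(3000K^2)^n$ points. A point with smallest computed residual has true residual at most $0.003$.

(b) Choose $K\ge K_0$ with $AK^{-c_0}\le\varepsilon/2$, and apply Theorems 5 and 2. In model (P2), round the queries of Algorithm 1 to the lattice. This causes errors of at most $Kn^{1/2-A}$, which Theorem 2 permits for large $n$.

(c) Here $\delta^\gamma=1/e$, so Theorem 5 gives the bound $\frac1{30}\exp(\sqrt n/e)$. ∎

The same obstruction occurs with $g_1=g_2=I$. In that case the restriction on the coupling in (2) cannot be replaced by well-posedness of the system.

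**Corollary 2.** The bound of Theorem 5 on the number of evaluations holds, with target residual $1/300$, for systems
$$F_1(x_1,x_2)=0,\qquad F_2(x_1,x_2)=0$$
on $\mathbb R^n\times\mathbb R^n$ in which each $F_i$ is $1$-strongly monotone in $x_i$, the mapping $F=(F_1,F_2)$ is $3K$-bi-Lipschitz, and $\|F(0)\|\le1$.

**Proof.** Take
$$F_1=x_1-x_2,\qquad F_2=x_2-x_1+g(x_1).$$
Then $F$ is the composition of $(x_1,x_2)\mapsto(x_1,x_1-x_2)$, then $g\times I$, then $(a,b)\mapsto(b,a-b)$. The two linear mappings and their inverses have norm less than $\sqrt3$. One evaluation of $F$ is simulated by one evaluation of $g$, and $\|F(x)\|\ge\|g(x_1)\|/\sqrt2$. Apply Theorem 5. ∎

**Remark 1.**

(i) For problem (3), the contraction $Q_0$ of Theorem 1 is constant. One evaluation of $g^{-1}$ would solve the problem. The entire cost therefore lies in the step which the substitution $z=g(x)$ treats as available.

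(ii) Theorem 5 makes no assumption on the form of the algorithm. At the stated precision it covers Mann and Ishikawa iterations, Newton and quasi-Newton methods, and deterministic continuation methods.

(iii) The mapping $g$ in Theorem 5 depends on the algorithm, and it is fixed only after all the queries are known. This is why the proof does not apply to randomized algorithms, in agreement with Theorem 2.

## 5. Conclusion

For systems of general variational inclusions, unique solvability and Lipschitz sensitivity do not lead to an efficient deterministic algorithm at finite precision. The lower bound holds in Euclidean space, with the best possible constants in (2), and with $g$ volume preserving and bi-Lipschitz. On this class a randomized perturbed algorithm has polynomial cost and tolerates inverse polynomial errors.

Two questions remain open. The first is whether the deterministic lower bound persists for exact evaluations at arbitrary real points. The second is whether a randomized algorithm can have cost polynomial in $n$ and $K$ without a bound on the volume ratio. We have also made no attempt to optimize the constant $K_0$, which is large.
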